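\documentclass[DIV12]{scrartcl}

\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\tw}{\mathsf{tw}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\ZZ}{\mathbb{Z}_{12}}
\newcommand{\qh}{q_{\mathrm{h}}}
\newcommand{\fpsp}{\mathrm{FP}^{\#\mathrm{P}}}
\renewcommand{\phi}{\varphi}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}

\title{The Treewidth Dichotomy on Arity-Two Probabilistic Instances:\\
A Proof Without Grid Minors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Amarilli, Bourhis and Senellart proved a dichotomy for probabilistic query
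evaluation on treewidth-constructible classes of arity-2 instances. If the class
has bounded treewidth, then all monadic second-order queries are tractable.
Otherwise, one fixed first-order query is $\fpsp$-complete under randomized
reductions. Their hardness proof, like the later one of Amarilli and Monet,
depends on the algorithmic polynomial grid minor theorem.

We give a short proof that avoids this theorem. Besides textbook properties of
treewidth, our hardness argument needs only Menger's theorem and the hardness of
the permanent. The query tests the sizes of small connected components
modulo~12. This lets one path of the instance carry two signals at once, so that
two overlapping families of disjoint paths can replace the grid. The reduction
is moreover deterministic, and uses only the probabilities $0$, $1/2$ and~$1$.
\end{abstract}

\section{Introduction}
\label{sec:introduction}

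A \emph{tuple-independent database} models uncertain data by keeping each fact
of a relational instance with some probability, independently of the others.
Computing the probability that a fixed query holds is \#P-hard in general. It
becomes tractable for all queries of monadic second-order logic (MSO) when the
instances have bounded \emph{treewidth}~\cite{ABS15}.

Amarilli, Bourhis and Senellart~\cite[Theorem~4.2]{ABS16} proved a converse on
signatures of arity~2. There is a first-order (FO) query that is hard on
\emph{every} class of unbounded treewidth, provided that members of large
treewidth can be built in polynomial time. Their reduction takes a 3-regular
planar graph whose matchings are to be counted, and finds a subdivision of it in
a member of the class. This step is the polynomial grid minor theorem of Chekuri
and Chuzhoy~\cite{CC16}, a 65-page paper that accounts for most of the
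difficulty of the dichotomy. Two questions arise:
\begin{itemize}
  \item First, is a theorem of this depth needed to prove the dichotomy?
  \item Second, the grid is found by a randomized algorithm. Can the reduction
    be made deterministic? This is raised in the conclusion of~\cite{ABS16}.
\end{itemize}
We show that neither grids nor randomness are needed.

\paragraph*{Contributions}
We prove the dichotomy under its original hypotheses, with deterministic
reductions (Theorem~\ref{thm:main}). In place of a grid we use a \emph{mesh}:
some disjoint paths called rows, joined in pairs by disjoint paths called
columns. Rows and columns may overlap arbitrarily. This makes meshes easy to
find: Menger's theorem and a counting argument suffice (Section~\ref{sec:mesh}).

Overlaps are also the obstacle to using a mesh. An edge shared by a row and a
column must serve both, but it can only be present or absent. Our \emph{main
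idea} is that a long path has more states than an edge. If we delete every
twelfth edge of the path, then the offset of the deletions is one of twelve
values, and it is visible from both ends. An FO query can enforce this pattern.
By testing the sizes of connected components modulo~12, it also enforces a
conservation law wherever paths meet.

To obtain long paths, we apply the mesh construction a constant number of times
(Section~\ref{sec:sparse}). The possible worlds that satisfy the query then
correspond to flows modulo~12 (Section~\ref{sec:flows}). On a mesh, these flows
correspond to the perfect matchings of any given bipartite graph
(Section~\ref{sec:probability}). Both correspondences are bijections, so one
oracle call counts the perfect matchings.

\paragraph*{Related work}
The original proof is given in full in~\cite[Chapter~6]{thesis}. Besides the
grid minor theorem, it uses the hardness of counting matchings in 3-regular
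planar graphs~\cite{XZZ07}. Amarilli and Monet~\cite{AM22} later showed, for
graph classes, that the hard query can simply be ``the edges form a matching''.
They use the same two results, together with an interpolation argument. The
bounds in the grid minor theorem have since been improved~\cite{CT21,Haj26}, but
these proofs build on the machinery of~\cite{CC16}, and the algorithm
of~\cite{Haj26} is still randomized. We know of no earlier deterministic
reduction for the dichotomy.

Meshes are a form of the \emph{grid-like minors} of Reed and Wood~\cite{RW12},
which Kreutzer and Tazari~\cite{KT10a} showed how to compute in deterministic
polynomial time. Section~\ref{sec:mesh} is thus not new in substance. It follows
the plan of~\cite{RW12}, and accepts a worse exponent in order to dispense with
the local lemma and with extremal bounds for clique minors. Grid-like minors
have been used in lower bounds for MSO model checking, with the help of
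labels~\cite{KT10a,GHL14} or of quantification over edge sets~\cite{KT10b}.
Neither is available to us. Section~\ref{sec:sparse} uses Korhonen's
technique~\cite{Kor23} of contracting small pieces, reducing the degree, and
undoing the contractions. What we add is the query and the encoding of
Sections~\ref{sec:flows} and~\ref{sec:probability}.

\medskip

We fix notation in Section~\ref{sec:prelim}, and state the theorem and the query
in Section~\ref{sec:problem}.

\section{Preliminaries}
\label{sec:prelim}

\paragraph*{Instances and queries}
A \emph{signature} $\sigma$ is a finite set of relation symbols. It is
\emph{arity-2} if its largest arity is~2. An \emph{instance} is a finite set of
facts over~$\sigma$, and its domain consists of the elements that occur in these
facts. Its \emph{Gaifman graph} joins two distinct elements when they share a
fact. A \emph{query} is a constant-free sentence of FO or MSO.

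\paragraph*{Graphs}
Graphs are finite, simple and undirected unless we say otherwise. Paths are
simple and may consist of one vertex. Two subgraphs or vertex sets \emph{meet}
if they share a vertex, and are \emph{disjoint} otherwise. A \emph{branch
vertex} is a vertex of degree at least~3, and a path is \emph{bare} if it
contains no branch vertex of the graph.

We use Menger's theorem~\cite{Diestel} in its algorithmic form. Given vertex
sets $A,B$ and a number~$N$, one can find in polynomial time either $N$ disjoint
$A$--$B$ paths, or a set of fewer than $N$ vertices that meets all $A$--$B$
paths. All algorithms in this paper are deterministic.

\paragraph*{Treewidth}
A \emph{tree decomposition} of a graph $G$ is a tree whose nodes carry vertex
sets, called \emph{bags}, such that each edge lies in a bag and the bags
containing any given vertex form a nonempty subtree. The \emph{treewidth}
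$\tw(G)$ is the least $k$ for which bags of size at most $k+1$ suffice. The
treewidth of an instance is that of its Gaifman graph.

We use the following standard facts. Taking a minor does not increase treewidth,
and deleting a vertex lowers it by at most~1. If $G'$ arises from $G$ by
contracting disjoint connected sets of at most $d$ vertices each, then
$\tw(G)+1 \leq d\,(\tw(G')+1)$, as one sees by expanding the bags. Finally,
pairwise intersecting subtrees of a tree have a common node.

\section{Problem Statement}
\label{sec:problem}

The next two definitions are those of~\cite{ABS16}.

\begin{definition}
  Fix a query $q$ and a class $\I$ of instances. An input to \emph{probability
  evaluation} for $q$ on $\I$ is an instance $I\in\I$ with a rational
  probability $\pi(F)$ for each fact $F\in I$. A \emph{possible world} is drawn
  by keeping each fact $F$ independently with probability~$\pi(F)$. The output
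  is the probability $\pi(q,I)$ that this world satisfies~$q$.
\end{definition}

\begin{definition}
  A class $\I$ is \emph{treewidth-constructible} if some polynomial-time
  algorithm, given $k$ in unary, outputs a member of $\I$ of treewidth at
  least~$k$ whenever there is one.
\end{definition}

An algorithm is \emph{ra-linear} if it takes linear time when arithmetic
operations on rationals of polynomial length have unit cost. The class $\fpsp$
consists of the functions computable in polynomial time with a \#P oracle. We
prove the following.

\begin{theorem}
  \label{thm:main}
  For every arity-2 signature $\sigma$ there is an FO query $\qh$ such that, for
  every treewidth-constructible class $\I$ of $\sigma$-instances:
  \begin{itemize}
    \item If $\I$ has bounded treewidth, then probability evaluation on $\I$ is
      in ra-linear time for every MSO query.
    \item If $\I$ has unbounded treewidth, then probability evaluation for $\qh$
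      on $\I$ is $\fpsp$-complete under deterministic polynomial-time Turing
      reductions, even when all probabilities are in $\{0,1/2,1\}$.
  \end{itemize}
\end{theorem}

This implies Theorem~4.2 of~\cite{ABS16}, which allows randomized reductions and
arbitrary probabilities. The first item is due to~\cite{ABS15}, and we recall a
short proof in Section~\ref{sec:upper}. The rest of the paper concerns hardness.

\paragraph*{The hard query}
The query $\qh$ states two properties of the Gaifman graph:
\begin{enumerate}[label=(Q\arabic*),leftmargin=*]
  \item There is no bare path with 12 edges.
  \item Every connected component has at most 98 vertices, and its number of
    vertices is congruent to $0$, $3$ or $-3$ modulo~12.
\end{enumerate}
Adjacency is defined by $x\neq y\wedge\bigvee_R (R(x,y)\vee R(y,x))$, where $R$
ranges over the binary symbols of~$\sigma$. Hence (Q1) is expressible in FO. So
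is ``the component of $x$ has exactly $s$ vertices'' for each fixed~$s$, and
therefore so is~(Q2).

\section{Finding Meshes}
\label{sec:mesh}

This section constructs our substitute for a grid.

\begin{definition}
  A \emph{mesh of order $n$} in a graph consists of pairwise disjoint paths
  $R_1,\dots,R_n$, the \emph{rows}, and pairwise disjoint paths $C_{ij}$ for
  $1\leq i<j\leq n$, the \emph{columns}, such that $C_{ij}$ starts on $R_i$ and
  ends on~$R_j$. A column may share vertices and edges with any row.
\end{definition}

\begin{proposition}
  \label{prp:mesh}
  Given $n\geq 2$ and a graph $G$ with $\tw(G)\geq 24n^{11}$, we can compute a
  mesh of order $n$ in $G$ in polynomial time.
\end{proposition}

We first find paths that are pairwise well connected. The proof combines the
usual recursive construction of tree decompositions~\cite{RS95} with the idea of
a path meeting all members of a bramble~\cite{BBR07}.

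\begin{lemma}
  \label{lem:web}
  Given $n,N\geq 2$ and a graph $G$ with $\tw(G)\geq 6nN$, we can compute in
  polynomial time disjoint paths $P_1,\dots,P_n$ and, for each $i<j$, a family
  $\calL_{ij}$ of $N$ disjoint paths from $P_i$ to~$P_j$.
\end{lemma}

\begin{proof}
  Let $k=2nN$. Fix a vertex set $W$, and call a connected vertex set
  \emph{large} if it contains more than half of~$W$. Any two large sets meet. We
  first give a procedure that either \emph{succeeds}, by finding the required
  paths, or returns a set of fewer than $k$ vertices that meets every large set.

  \emph{A path meeting every large set.} If no component of $G$ is large, return
  the empty set. Otherwise pick $v_1$ in the large component~$D_0$. As long as
  $G-\{v_1,\dots,v_i\}$ has a large component $D_i$, pick a neighbor $v_{i+1}$
  of $v_i$ in~$D_i$. One exists because $D_i$ is a component of $D_{i-1}-v_i$
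  and $D_{i-1}$ is connected. We end with a path $P$ that meets every large set.

  \emph{Merging pieces.} A \emph{guard} of a subpath $Q$ of $P$ is a set of
  fewer than $N$ vertices that meets every large set meeting~$Q$. We maintain a
  partition of $P$ into subpaths, called \emph{pieces}, each with a guard.
  Initially each vertex is a piece and guards itself. While there are at least
  $2n$ pieces, join the first $2n$ of them in consecutive pairs to form paths
  $P_1,\dots,P_n$, and apply Menger's theorem to every two of these paths.
  Either we succeed, or we find a set $S$ of fewer than $N$ vertices that meets
  all paths between some $P_i$ and~$P_j$. Every large set avoiding $S$ lies in
  the large component of $G-S$. This component, if it exists, misses one of
  $P_i$ and $P_j$, say~$P_i$. So $S$ guards $P_i$, and we replace the two pieces
  of $P_i$ by the single piece~$P_i$. When fewer than $2n$ pieces remain, we
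  return the union of their guards.

  \emph{Choosing $W$.} Write $\Gamma(C)$ for the set of vertices outside $C$
  with a neighbor in~$C$. We recursively process connected sets $C$ with
  $|\Gamma(C)|\leq 2k$, starting from the components of~$G$. Run the procedure
  with $W=\Gamma(C)$. If it returns a set, add any vertex of $C$ to obtain a set
  $S$ with $|S|\leq k$. Create the bag $W\cup(S\cap C)$, and below it process
  each component $C'$ of $G[C\setminus S]$. The set $\Gamma(C')$ lies in this
  bag. Moreover $C'\cup(\Gamma(C')\setminus S)$ is connected and avoids $S$, so
  it is not large. As $\Gamma(C')\setminus S\subseteq W$, we get
  $|\Gamma(C')|\leq |S|+|W|/2\leq 2k$, as the recursion requires.

  Each call puts a new vertex into a bag, so there are at most $|V(G)|$ calls.
  If none succeeded, we would obtain a tree decomposition with bags of size at
  most $3k=6nN$, contradicting $\tw(G)\geq 6nN$.
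\end{proof}

Paths from different families $\calL_{ij}$ may meet. As in~\cite{RW12}, we
obtain a mesh both when they rarely do and when they often do. The second case
below is a deterministic form of dependent random choice~\cite{FS11}.

\begin{proof}[Proof of Proposition~\ref{prp:mesh}]
  Apply Lemma~\ref{lem:web} with $N=4n^{10}$. There are fewer than $n^2/2$
  families. Call a path of one family \emph{heavy} for another family if it
  meets at least $4n^8$ paths of the latter.

  \emph{Case 1: for all distinct families $\calL,\calL'$, fewer than $2n^3$
  paths of $\calL$ are heavy for~$\calL'$.} Take the $P_i$ as rows. From each
  $\calL_{ij}$ in turn, choose a column that is heavy for no other family and is
  disjoint from the earlier columns. The first requirement excludes fewer than
  $n^5$ paths, and the second fewer than $(n^2/2)\cdot 4n^8=N/2$, so a choice
  always exists.

  \emph{Case 2: some family contains a set $\mathcal{R}$ of $2n^3$ paths that
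  are heavy for the same family~$\calL'$.} Call a pair of paths of $\mathcal{R}$
  \emph{poor} if fewer than $n^2$ paths of $\calL'$ meet both. Mark each path of
  $\calL'$ that meets both members of a poor pair. There are fewer than $2n^6$
  pairs, so fewer than $2n^8$ paths are marked, and each path of $\mathcal{R}$
  meets at least $2n^8$ unmarked paths. Since $2n^3\cdot 2n^8=nN$, some unmarked
  path meets $n$ paths of~$\mathcal{R}$. Take these as rows. No two of them form
  a poor pair, so we can greedily assign to the pairs of rows distinct paths
  of~$\calL'$, each meeting both rows of its pair. Subpaths of these give the
  columns.
\end{proof}

Meshes also let us reduce the degree, as observed in~\cite{RW12,KT10a}. Let
$p(k)=24(2k+2)^{11}$.

\begin{corollary}
  \label{cor:degree}
  Given $k\geq 1$ and a graph of treewidth at least $p(k)$, we can compute in
  polynomial time a connected subgraph of maximum degree at most~4 and treewidth
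  at least~$k$.
\end{corollary}

\begin{proof}
  Take the union of a mesh of order $2k+2$. It is connected, and each vertex is
  on at most one row and one column, so has degree at most~4. The subgraphs
  $B_i=R_i\cup\bigcup_{j>i}C_{ij}$ are connected and meet pairwise. In any tree
  decomposition, the bags meeting $B_i$ form a subtree, so some bag meets
  every~$B_i$. A vertex lies in at most two of the $B_i$, so this bag has at
  least $k+1$ vertices.
\end{proof}

\section{Sparse Subgraphs}
\label{sec:sparse}

We now iterate Corollary~\ref{cor:degree}, in the manner of~\cite{Kor23}, to
obtain a subgraph made of small clusters joined by long bare paths.

\begin{definition}
  A graph is \emph{sparse} if it has maximum degree at most~4 and every path
  with at most 27 vertices contains at most two branch vertices.
\end{definition}

Every subgraph of a sparse graph is sparse.

\begin{lemma}
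  \label{lem:sparse}
  There is a polynomial $p^*$ such that, given $k\geq 1$ and a graph of
  treewidth at least $p^*(k)$, we can compute in polynomial time a connected
  sparse subgraph of treewidth at least $k$ whose number of vertices is a
  multiple of~12.
\end{lemma}

\begin{proof}
  Call a path \emph{short} if it has at most 27 vertices. There is an absolute
  constant $c$ such that, in a graph of maximum degree at most~4, each short
  path meets fewer than $c$ others. Set $k_c=k+11$, set $k_{i-1}=27\,p(k_i)$ for
  $1\leq i\leq c$, and let $p^*(k)=p(k_0)$. This is a polynomial because $c$ is
  constant.

  Corollary~\ref{cor:degree} gives a connected subgraph $G_0$ of maximum degree
  at most~4 and treewidth at least~$k_0$. Greedily color its short paths with
  colors $1,\dots,c$ so that paths of the same color are disjoint. We construct
  connected graphs $G_0\supseteq G_1\supseteq\dots\supseteq G_c$ with
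  $\tw(G_i)\geq k_i$.

  To construct $G_i$, contract every path of color $i$ that is still a subgraph
  of $G_{i-1}$, dropping loops and parallel edges. The result has treewidth at
  least $p(k_i)$, so Corollary~\ref{cor:degree} finds in it a connected subgraph
  $M$ of maximum degree at most~4 and treewidth at least~$k_i$. For each edge
  of~$M$, pick one edge of $G_{i-1}$ that gives rise to it. Let $G_i$ consist of
  the picked edges and, for each contracted path $Q$ incident to a picked edge,
  the shortest subpath $Q'$ containing all ends of picked edges on~$Q$. Then
  $G_i$ is connected and has $M$ as a minor, so $\tw(G_i)\geq k_i$.

  Each contracted path $Q$ contains at most two branch vertices of~$G_i$. This
  is clear if at most one vertex of $Q$ is kept. Otherwise, $Q'$ has a picked
  edge at each end, and with these two edges all its vertices have degree~2. At
  most two more picked edges are incident to~$Q'$, and each has only one end
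  on~it.

  A short path of $G_c$ has some color $i$ and is a subgraph of $G_{i-1}$, so it
  was contracted in round~$i$. It therefore contains at most two branch vertices
  of $G_i$, hence of~$G_c$. Thus $G_c$ is sparse. Finally, repeatedly delete a
  leaf of a spanning tree until the number of vertices is a multiple of~12. This
  preserves connectivity and lowers the treewidth by at most~11.
\end{proof}

\paragraph*{Wires and junctions}
Let $G$ be a connected sparse graph that has a branch vertex. Deleting the
branch vertices leaves a disjoint union of paths. Those with at least 12 edges
are the \emph{wires} of~$G$. The \emph{junctions} are the components that remain
of $G$ when we delete the edges and the inner vertices of all wires. Direct each
wire arbitrarily.

The \emph{skeleton} of $G$ is the connected multigraph $H$ whose vertices are
the junctions and whose edges are the wires. Each wire goes from the junction of
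its first vertex to the junction of its last vertex, and may be a loop. Degrees,
paths and treewidth in $H$ ignore directions.

\begin{lemma}
  \label{lem:skeleton}
  With $G$ and $H$ as above:
  \begin{enumerate}[label=(\alph*)]
    \item Every junction contains at most two branch vertices of~$G$.
    \item A connected subgraph that contains at most two branch vertices of $G$,
      and no bare path of $G$ with 12 edges, has at most 98 vertices.
    \item If $\tw(G)\geq 98k$, then $\tw(H)\geq k$.
  \end{enumerate}
\end{lemma}

\begin{proof}
  A bare path of $G$ with 12 edges lies in a wire, so no junction contains one.

  (a) Otherwise, take a minimal tree in the junction that contains three branch
  vertices of~$G$. Its leaves are branch vertices, and so is any vertex of
  degree at least~3 in it. By minimality it is a path, made of three branch
  vertices and at most two bare paths between them. It has at most
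  $3+2\cdot12=27$ vertices, contradicting sparsity.

  (b) Deleting the branch vertices leaves at most 8 bare paths with at most 12
  vertices each, and $2+8\cdot 12=98$.

  (c) By (a) and (b), junctions have at most 98 vertices. In a tree
  decomposition of~$H$, replace each junction by its vertices. For each wire
  $u_0\cdots u_m$, some bag now contains $u_0$ and $u_m$. Attach to it the chain
  of bags $\{u_i,u_{i+1},u_m\}$ for $0\leq i<m$. This shows that
  $\tw(G)+1\leq 98\,(\tw(H)+1)$.
\end{proof}

\section{Encoding Flows}
\label{sec:flows}

This section shows that our query can count flows on the skeleton. Throughout,
$G$ is a connected sparse graph that has a branch vertex and whose number of
vertices is a multiple of~12, and $H$ is its skeleton. For a function $g$ from
wires to $\ZZ$, the \emph{net outflow} at a junction $J$ is
\[
  \partial g(J)=\sum_{w\text{ leaving }J}g(w)-\sum_{w\text{ entering }J}g(w).
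\]

\begin{definition}
  \label{def:flow}
  A \emph{flow problem} on $H$ gives a nonempty \emph{list} $S_w\subseteq\ZZ$
  for each wire $w$ and a \emph{supply} $b(J)\in\ZZ$ for each junction $J$, such
  that:
  \begin{enumerate}[label=(\roman*)]
    \item within each list, all elements have the same parity;
    \item the supplies sum to $0$;
    \item if $J$ has degree~1 in $H$, then $b(J)=0$ and the wire at $J$ has
      list~$\{0\}$.
  \end{enumerate}
  A \emph{solution} is a choice of $g(w)\in S_w$ for each wire $w$ such that
  \begin{equation}
    \label{eq:solution}
    \partial g(J)-b(J)\in\{0,3,-3\}\qquad\text{for every junction }J.
  \end{equation}
\end{definition}

Conditions (i) and (iii) will prevent isolated vertices. This matters because an
element that loses all its facts leaves the domain, and the query cannot see it.

\begin{lemma}
  \label{lem:flows}
  Given $G$ and a flow problem on $H$, we can compute in polynomial time a set
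  $U$ of edges of $G$ such that:
  \begin{enumerate}[label=(\alph*)]
    \item every vertex of $G$ is incident to an edge outside $U$;
    \item the sets $D\subseteq U$ for which $G-D$ satisfies (Q1) and (Q2) are in
      bijection with the solutions.
  \end{enumerate}
\end{lemma}

\begin{proof}
  \emph{Periodic deletions.} Let $\ell_w$ be the number of inner vertices of a
  wire $w$, and number its edges $0,\dots,\ell_w$ in order. Given a \emph{phase}
  $\phi(w)\in\ZZ$ for each wire, let $D_\phi$ contain the edges of each wire $w$
  whose number is congruent to~$\phi(w)$. As wires have at least 12 edges,
  $D_\phi$ cuts every wire and determines~$\phi$.

  The components of $G-D_\phi$ are some paths with exactly 12 vertices, and one
  component $K_J$ for each junction~$J$. Modulo~12, a wire $w$ contributes
  $\phi(w)$ inner vertices to the component at its start, and $\ell_w-\phi(w)$
  to the component at its end. Writing $|\cdot|$ for the number of vertices, we
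  get
  \[
    |K_J|\equiv a(J)+\partial\phi(J),
    \qquad\text{where}\quad
    a(J)=|J|+\sum_{w\text{ entering }J}\ell_w .
  \]
  The numbers $a(J)$ sum to $|V(G)|\equiv 0$, and the supplies sum to~$0$. So we
  can compute $f$ with $\partial f=-a-b$: set $f$ to $0$ outside a spanning tree
  of $H$, and fix its values on the tree from the leaves to the root. For every
  $g$, the components of $G-D_{f+g}$ then satisfy
  \begin{equation}
    \label{eq:size}
    |K_J|\equiv\partial g(J)-b(J)\pmod{12}.
  \end{equation}
  Let $U$ contain the edges of each wire $w$ whose number lies in $f(w)+S_w$
  modulo~12.

  \emph{Proof of (a).} By (i), no two consecutive edges of a wire are in~$U$.
  This covers the inner vertices of wires. Any other vertex has an edge outside
  all wires, unless it is an end of a wire $w$ and has degree~1 in~$G$. Such a
  vertex is by itself a junction $J$ of degree~1. By (iii), $U$ and $D_f$ agree
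  on~$w$, and \eqref{eq:size} with $g=0$ gives $|K_J|\equiv 0$. So the vertex is
  not isolated in $G-D_f$, and its edge is outside~$U$.

  \emph{Proof of (b).} Deleting edges of wires does not change the set of branch
  vertices. So (Q1) holds in $G-D$ exactly when $D$ contains one of every 12
  consecutive edges of each wire.

  Suppose that $D\subseteq U$ and that $G-D$ satisfies (Q1) and (Q2). Two
  successive deleted edges of a wire, numbered $i<j$, enclose a component with
  $j-i$ vertices. This number is at most 12 by (Q1) and even by~(i), so it
  equals 12 by~(Q2). By (Q1) again, there is a deleted edge among the first 12
  and among the last 12 edges of the wire. The deleted edges of the wire thus
  form a whole residue class. Hence $D=D_{f+g}$ for a unique choice of
  $g(w)\in S_w$.

  Conversely, take any choice of $g(w)\in S_w$. Then $D_{f+g}\subseteq U$, and
  $G-D_{f+g}$ satisfies~(Q1). Its components have at most 98 vertices by parts
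  (a) and (b) of Lemma~\ref{lem:skeleton}. By~\eqref{eq:size}, it satisfies (Q2)
  if and only if $g$ is a solution.
\end{proof}

\section{Probability Evaluation}
\label{sec:probability}

We can now prove Theorem~\ref{thm:main}, starting with hardness.

\subsection{Hardness}

Counting the perfect matchings of a bipartite graph is \#P-hard under
polynomial-time Turing reductions~\cite{Val79}. We express it as a flow problem
on a mesh. Rows carry the values $0$ or~$4$, and columns carry $1$ or~$3$, so
that both values can be recovered from their sum on a shared wire.

\begin{lemma}
  \label{lem:matchings}
  Let $B$ be a bipartite graph with sides $\{1,\dots,r\}$ and
  $\{r+1,\dots,2r\}$. Given $B$, a skeleton~$H$, and a mesh of order $2r$ in $H$
  that avoids the junctions of degree~1, we can compute in polynomial time a
  flow problem on $H$ whose solutions are in bijection with the perfect
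  matchings of~$B$.
\end{lemma}

\begin{proof}
  Keep only the columns $C_{ij}$ for which $ij$ is an edge of~$B$, and traverse
  each from $R_i$ to~$R_j$. Fix a direction of traversal for each row. Call
  $R_1,\dots,R_r$ the \emph{left} rows and the others the \emph{right} rows.

  \emph{The flow problem.} Give each wire $w$ on a row a variable
  $x_w\in\{0,4\}$, and each wire $w$ on a column a variable $y_w\in\{1,3\}$. Let
  \[
    g(w)=\pm x_w\pm y_w,
  \]
  where a missing variable counts as~$0$. Each sign is $+$ if the row or column
  traverses $w$ in the direction of~$w$, and $-$ otherwise. Let $S_w$ be the set
  of values that $g(w)$ can take. Changing the variables of $w$ changes $g(w)$
  by $\pm2$, $\pm4$ or~$\pm6$. So each list has a single parity, and choosing
  $g(w)\in S_w$ is the same as choosing the variables of~$w$.

  Put supply $4$ at the first junction of each left row, $-4$ at the last
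  junction of each right row, and $0$ elsewhere. The three conditions of
  Definition~\ref{def:flow} hold.

  \emph{Its solutions.} To account for the supplies, extend each row by a dummy
  wire at both ends. On a left row, let $x$ be $4$ on the initial dummy and $0$
  on the final one. On a right row, let $x$ be $0$ on the initial dummy and $4$
  on the final one. Each junction $J$ is on at most one row and one column, so
  \[
    \partial g(J)-b(J)=\alpha+\beta,
  \]
  where $\alpha=x_{\mathrm{out}}-x_{\mathrm{in}}\in\{0,\pm4\}$ compares the
  wires after and before $J$ on its row, and
  $\beta=y_{\mathrm{out}}-y_{\mathrm{in}}$ does the same on its column. Missing
  terms again count as~$0$. The following table lists when
  $\alpha+\beta\in\{0,3,-3\}$ modulo~12.
  \begin{center}
    \begin{tabular}{lll}
      \hline
      Junction & Possible $\beta$ & Pairs $(\alpha,\beta)$ satisfying
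        \eqref{eq:solution}\\
      \hline
      start of a column & $1,\ 3$ & $(0,3)$ and $(-4,1)$\\
      end of a column & $-1,\ -3$ & $(0,-3)$ and $(4,-1)$\\
      any other & $0,\ \pm2$ & $(0,0)$\\
      \hline
    \end{tabular}
  \end{center}

  By the last line, in a solution $y$ is constant along each column. Call a
  column \emph{selected} if this constant is~$1$. The remaining conditions say
  exactly that, along each row, $x$ drops by~4 where a selected column starts,
  rises by~4 where one ends, and is otherwise unchanged.

  Columns start on left rows and end on right rows. As $x$ goes from $4$ to $0$
  along a left row, exactly one selected column starts there. Likewise, exactly
  one ends on each right row. So the selected columns form a perfect matching
  of~$B$. Conversely, a perfect matching determines $y$ and the one junction of
  each row where $x$ changes, and these values form a solution.
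\end{proof}

\begin{proof}[Proof of hardness in Theorem~\ref{thm:main}]
  Let $\I$ be treewidth-constructible and of unbounded treewidth. Given a
  bipartite graph $B$ with $r\geq1$ vertices on each side, let $k=24(2r)^{11}$,
  and construct $I\in\I$ of treewidth at least $p^*(98k)$. Apply
  Lemma~\ref{lem:sparse} to its Gaifman graph to obtain a subgraph $G$ with
  $\tw(G)\geq 98k$. In particular $G$ has a branch vertex, and its skeleton $H$
  has treewidth at least $k$ by Lemma~\ref{lem:skeleton}.

  Remove from $H$ its vertices of degree~1, its loops, and all but one edge of
  each parallel class. This does not change a treewidth that is at least~2. So
  Proposition~\ref{prp:mesh} finds a mesh of order $2r$ in $H$ that avoids the
  junctions of degree~1. Lemma~\ref{lem:matchings} gives a flow problem on the
  whole of~$H$, and Lemma~\ref{lem:flows} gives a set $U$ of edges of~$G$.

  For each edge of $G$, choose one fact of $I$ containing its two endpoints.
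  Give this fact probability $1/2$ if the edge is in $U$, and $1$ otherwise.
  Give all other facts probability~$0$. By Lemma~\ref{lem:flows}(a), every world
  of nonzero probability has domain~$V(G)$. The Gaifman graph of a random world
  is thus $G-D$ for a uniformly random $D\subseteq U$. By the two bijections,
  \[
    2^{|U|}\cdot\pi(\qh,I)=\text{the number of perfect matchings of }B.
  \]
  Every step takes time polynomial in~$r$. An oracle for probability evaluation
  can therefore replace any \#P oracle, which proves $\fpsp$-hardness.
\end{proof}

\subsection{Upper Bounds}
\label{sec:upper}

The two remaining claims of Theorem~\ref{thm:main} have standard proofs.

\paragraph*{Membership in $\fpsp$}
Write $\pi(F)=n_F/d_F$ for each fact~$F$. Count the tuples of integers
$(z_F)_{F\in I}$ with $1\leq z_F\leq d_F$ for which $\{F: z_F\leq n_F\}$
satisfies~$\qh$. This is a \#P function, since a fixed FO query can be checked
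in polynomial time. Dividing it by $\prod_F d_F$ gives $\pi(\qh,I)$.

\paragraph*{Bounded treewidth}
We derive the result of~\cite{ABS15} from two classical facts. First, for
fixed~$k$, a graph of treewidth at most $k$ has a rooted binary tree
decomposition with bags of size at most $k+1$ that is computable in linear
time~\cite{Bod96}. Second, fix a quantifier rank and a bound on the number of
distinguished elements of a structure. Then structures have finitely many MSO
\emph{types}, i.e., classes under equivalence for formulas of that rank. When
structures are glued along distinguished elements, or some elements cease to be
distinguished, the resulting type depends only on the original
types~\cite{Mak04}.

Given an MSO query, restrict its quantifiers to the elements that occur in a
fact, so that unused elements do not affect it. We use types of the rank of the
resulting sentence. Compute the decomposition of $I$, and assign each fact to
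one bag containing its elements. For a node $t$ and a possible world, consider
the structure formed by the elements of the bags in the subtree of $t$ and by
the kept facts assigned to that subtree, with the bag of $t$ distinguished.

The type of this structure is determined by the types at the children of $t$,
the facts kept at~$t$, and the way these bags overlap. The types at the children
and the facts kept at $t$ depend on disjoint sets of facts, so they are
independent. We can thus compute the distribution of the type at $t$ from those
at its children with a constant number of arithmetic operations. All numbers
involved are probabilities of events, so their denominators divide
$\prod_F d_F$. The distribution at the root gives the probability of the query
in ra-linear time. This completes the proof of Theorem~\ref{thm:main}.

\section{Conclusion}
\label{sec:conclusion}

We have proved the dichotomy of~\cite{ABS16}, for treewidth-constructible
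classes over arity-2 signatures, without the grid minor theorem and with
deterministic reductions. We never need to separate overlapping paths, because
the query can tell their signals apart.

The simplification has two costs. The polynomial $p^*$ has a very large constant
degree, since Corollary~\ref{cor:degree} is applied once per color. The query is
also designed for the reduction, so our argument does not recover the result
of~\cite{AM22} on the probability of being a matching. It would be interesting
to know whether that result can also be proved without grids.

\end{document}
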